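# ON THE BENEFITS OF AN ARBITRARY STRUCTURE IN EXACT SUPPORT RECOVERY: SHARP THRESHOLDS FROM DENOISING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider exact recovery of the support, or of any other discrete feature, of a random signal from $n$ noisy Gaussian measurements. The law of the signal is known but arbitrary, its dimension is unrestricted, and its signal to noise ratio (SNR) is at most polynomial in $n$. Suppose the feature has a sharp threshold in the denoising problem, where the signal is observed directly in white noise, and that below this threshold its posterior probability is smaller than every power of $1/n$. We prove that the number of measurements then has a sharp threshold too, and we identify it, constant included, as a slope of the convex envelope of one information curve. The proof compares the two problems at an effective SNR. Up to a factor $1\pm\varepsilon$ in $n$, the measurements solve every task that denoising solves reliably, and they carry at most $O(\log n)$ more nats about any feature with at most $e^{\sqrt n}$ values. The order $\log n$ is optimal. We deduce explicit thresholds for two models with irregular blocks.

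*Index Terms*— Support recovery, Structured sparsity, Denoising, MAC capacity

## 1. INTRODUCTION

Let a signal $X\in\mathbb R^m$ be observed through $Y=AX+Z$, where $A$ is an $n\times m$ Gaussian matrix and $Z$ is noise. We ask how many measurements are needed to identify the support of $X$ exactly, and how many are saved when the signal has a known structure.

For unstructured supports, the order of this number is well studied [1], [2]. Jin et al. [3] found its constant for a fixed number of nonzero entries by treating them as the senders of a multiple access channel (MAC). Sharp results for some growing sparsity levels appear in [4], [5]. Kwon and Rao [6] extended the MAC formula to a fixed number of blocks of a fixed size $b$. They concluded that blocks reduce the number of measurements by a factor of at least $b$, and they asked about irregular block sizes. The signals that motivate this question may have many clusters, with dependent positions and correlated amplitudes. They do not split into independent senders.

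Denoising is much easier to analyze; see [7], [8] for group-sparse and sparse signals. Donoho et al. [9] linked it to the phase transitions of particular algorithms. For optimal inference the link is the replica formula [10]. This formula was proved for independent entries or sections [11], [12] and for multilayer models [13], and it was postulated for other dependent signals [14], [15]. It gives the mutual information up to $o(n)$ nats. Exact recovery can fail because of far less uncertainty than that, so the formula does not decide it.

In this paper, we transfer exact recovery thresholds from denoising to Gaussian measurements, with no loss in the constant, for every signal law of polynomially bounded SNR. The converse requires a superpolynomially small posterior probability below the denoising threshold. For sufficiency, we convert the measurements batch by batch into a denoising observation, using the batches not yet converted to cancel interference. For necessity, we exchange measurements for denoising SNR one at a time, with a total error of $O(\log n)$ nats.

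Section 2 sets up the problem, and Section 3 rewrites the MAC formula in a form that does not refer to senders. Section 4 states the results and their implications. Section 5 contains the proofs, and Section 6 concludes.

## 2. SIGNAL MODEL AND PROBLEM FORMULATION

The entries of $A$ and $Z$ are independent $\mathcal N(0,1)$ variables, independent of $X$. Unit noise variance is only a normalization. Logarithms are natural. Limits are taken as $n\to\infty$, and both $m$ and the law $\pi$ of $X$ may depend on $n$ in any way. Our standing assumption is that, for a constant $C_0\ge1$,

$$\|X\|^2\le P:=n^{C_0}\quad\text{almost surely.}\tag{1}$$

A *feature* is a function $U=U(X)$ with countably many values, such as the support. A decoder knows $\pi$ and estimates $U$ from $(A,Y)$. Its complexity is unrestricted.

In the *denoising problem* at SNR $s$ we observe

$$R_s=sX+W_s,$$

where $W$ is an independent standard Brownian motion in $\mathbb R^m$. Thus $R_s/s$ is $X$ plus white noise of variance $1/s$. Let $p_s$ be the posterior probability, given $R_s$, of the true value of $U$.

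A positive function $s^*(x)$ is a *denoising threshold* if, for every fixed $\varepsilon\in(0,1)$, the following limits hold in probability:

- **(D1)** $p_{(1+\varepsilon)s^*(X)}\to1$.
- **(D2)** $\log(1/p_{(1-\varepsilon)s^*(X)})/\log n\to\infty$.

The dependence on $x$ allows, for example, random block energies.

## 3. AN INFORMATION THEORETIC PERSPECTIVE ON STRUCTURED SIGNAL RECOVERY

For nonzero blocks $\mathbf w_1,\dots,\mathbf w_{k_b}$, the threshold of [6] is $\log m/c(\mathbf w)$, where

$$c(\mathbf w)=\min_{\emptyset\ne\mathcal T\subseteq[k_b]}\frac{\log(1+\|\mathbf w_{\mathcal T}\|^2)}{2|\mathcal T|},\qquad \|\mathbf w_{\mathcal T}\|^2=\sum_{j\in\mathcal T}\|\mathbf w_j\|^2 .$$

Define

$$\Lambda_N(s)=\tfrac12\big[s-N-N\log(s/N)\big]\ge0 .$$

Since $\min_{s>0}\{sz/2+\Lambda_N(s)\}=\frac N2\log(1+z)$, the information carried by $N$ uses of the MAC can be written in two ways:

$$\min_{\mathcal T\subseteq[k_b]}\Big\{(k_b-|\mathcal T|)\log m+\frac N2\log(1+\|\mathbf w_{\mathcal T}\|^2)\Big\}=\min_{s>0}\Big\{\sum_j\min\Big(\frac{s\|\mathbf w_j\|^2}2,\log m\Big)+\Lambda_N(s)\Big\}.\tag{2}$$

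To first order, the sum on the right is the information that $R_s$ carries about $X$. This quantity makes sense for any structure. For a general law, define the *information curve*

$$\psi_x(s)=D_{\rm KL}\big(P_{R_s|X=x}\,\|\,P_{R_s}\big).$$

It is continuous, nondecreasing and at most $2Ps$, and its mean is $I(X;R_s)$.

Define the *effective SNR* $s_x(N)$ as the largest minimizer of $\psi_x(s)+\Lambda_N(s)$. This objective is a signal-dependent form of the replica potential [10], [14]. The function $s_x(N)$ is nondecreasing in $N$, and it lies in $[1/(2P),N]$ for large $N$.

Finally, define the *measurement cost* $N_x(s)$ as the right derivative, at $y=\log s$, of the greatest convex minorant of

$$y\mapsto e^y+2\psi_x(e^y).\tag{3}$$

The number $N$ is a subgradient of this minorant at $\log s_x(N)$. Hence

$$N>N_x(s)\ \Rightarrow\ s_x(N)\ge s,\qquad N<N_x(s)\ \Rightarrow\ s_x(N)\le s.\tag{4}$$

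If (3) is convex and does not depend on $x$, then $N_x(s)=s(1+\mathrm{mmse}(s))$, where $\mathrm{mmse}(s)$ is the minimum mean squared error (MMSE) of denoising. In that case the unresolved part of the signal simply adds to the noise. In general, the convex minorant takes over the role of the minimum over $\mathcal T$.

## 4. MAIN RESULTS AND THEIR IMPLICATIONS

### 4.1. Sufficient and necessary condition

**Theorem 1** (*Sufficient and necessary condition*): Assume (1), let $U$ be any feature, and put

$$n^*(X)=N_X\big(s^*(X)\big).$$

Fix $\varepsilon\in(0,1/2)$.

(a) Under (D1), some decoder satisfies $\mathbb P\big(\hat U\ne U,\ n^*(X)<(1-\varepsilon)n\big)\to0$.

(b) Under (D2), every decoder satisfies $\mathbb P\big(\hat U=U,\ n^*(X)>(1+\varepsilon)n\big)\to0$.

When $n^*(X)$ concentrates, it is the sharp threshold. Otherwise the theorem identifies failure with the outage event $n^*(X)>n$, up to the margin $\varepsilon$. Behind it is a comparison that needs neither (D1) nor (D2).

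**Theorem 2** (*Comparison with denoising*): Assume (1), fix $\varepsilon\in(0,1/2)$, and let $s=s_n$ be deterministic.

(a) Suppose $\mathbb P\big(s\le s_X((1-\varepsilon)n)\big)\to1$. Then one can generate $\tilde R$ from $(A,Y)$ so that every sequence of events whose probability tends to one for $(X,R_s)$ also has probability tending to one for $(X,\tilde R)$.

(b) Suppose $s\ge s_X((1+\varepsilon)n)$ almost surely. Then, for large $n$, every feature $V$ with at most $e^{\sqrt n}$ values satisfies

$$I(V;Y|A)\le I(V;R_s)+C\log n,$$

where $C$ depends only on $C_0$ and $\varepsilon$.

The term $\log n$ is necessary. Let $V$ be uniform on a grid of spacing $n^{-1/3}$ in $[1,2]$, and let $X$ be uniform on the sphere of radius $\sqrt V$ in dimension $m=n^3$. Then $\|Y\|^2/n$ identifies $V$ with probability tending to one, so $I(V;Y|A)\ge(\frac13-o(1))\log n$. However, a $\chi^2$ comparison with pure noise gives $I(V;R_s)\le2s^2/m\to0$ for $s\le2n$. With $s^*=2n$, this also shows that Theorem 1(b) fails if (D2) is weakened to $p_{(1-\varepsilon)s^*}\to0$.

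### 4.2. Implications of the theorems

We first check that the MAC formula follows, also for unequal blocks. Here the values $\mathbf w_j$ are part of the known law.

**Corollary 1** (*Irregular block sizes*): Fix nonzero vectors $\mathbf w_1,\dots,\mathbf w_{k_b}$ of any lengths. Partition the coordinates into blocks so that each of these lengths occurs $\Omega(m)$ times. Place the $\mathbf w_j$ in distinct, uniformly random blocks of matching lengths. If $n\asymp\log m$, then the support has a denoising threshold and $n^*=(1+o(1))\log m/c(\mathbf w)$.

*Proof.* Let $s^*=2\log m/\min_j\|\mathbf w_j\|^2$ and $s\asymp\log m$. With high probability, all empty blocks of $R_s/s$ of these lengths have squared norm at most $(2+o(1))\log m/s$. Thresholding therefore finds each $\mathbf w_j$ with $s\|\mathbf w_j\|^2\ge(2+\varepsilon)\log m$. This proves (D1). It also bounds the MMSE by $o(1)$ plus the energy of the remaining blocks.

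By symmetry $\psi_x(s)=I(X;R_s)$. Its derivative is half the MMSE, and it reaches $(k_b+o(1))\log m$ just above $s^*$. So the bound on the derivative is tight after integration, and $\psi_x$ equals the sum in (2) up to $o(\log m)$. Equations (2) and (4) give $n^*$.

At $(1-\varepsilon)s^*$, Gaussian tail estimates show that, with high probability, at least $m^{\varepsilon/2}$ empty blocks correlate better with the weakest $\mathbf w_j$ than its true block does. The posterior probability of $X$ is then at most $m^{-\varepsilon/2}$. At most $k_b!$ signals share a support, so (D2) follows. ∎

Next we let the number of blocks grow and their activities be dependent. Partition the coordinates into known blocks of bounded sizes. Let $b$ be the smallest size, and suppose it occurs $\Omega(m)$ times. The set $U$ of active blocks may have any law under which each block, given all the others, is active with probability in $[\eta,1-\eta]$, for a constant $\eta>0$. Examples are Markov chains with fixed positive transition probabilities, and Ising models with bounded degrees, fields and couplings.

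The nonzero entries are uniform on $[\alpha,2\alpha]$. They are drawn independently, either once per entry or once per block. Let $k_f$ be the number of draws.

**Corollary 2** (*Many dependent blocks*): In this model, let $n\asymp m$ and $\Omega(\log m/m)\le\alpha^2\le m^{O(1)}$. Then the support has a denoising threshold and

$$n^*=k_f+\frac{8\log m}{b\,\alpha^2}+o_{\mathbb P}(m).\tag{5}$$

*Proof.* Let $s^*=8\log m/(b\alpha^2)=O(m)$. Comparing a block average of $R_s/s$ with $\alpha/2$ errs with probability at most $e^{-b\alpha^2s/8}$. A union bound proves (D1).

For (D2), we have $1/p_s\ge\prod(1+\eta L_B)$, where the product is over inactive blocks and $L_B$ is the likelihood ratio for activity. Let $s=(1-\varepsilon)s^*$ and fix a small $\varepsilon'>0$. For large $m$, $L_B\ge1$ if all entries of $R_s/s$ in $B$ exceed $(\frac12+\varepsilon')\alpha$. This happens independently, with probability at least $m^{-1+\varepsilon/2}$, in each of the $\Omega(m)$ inactive blocks of size $b$. Hence $\log(1/p_s)\ge m^{\varepsilon/3}$ with high probability.

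By the chain rule,

$$\psi_X(s)=\psi_X(s|U)+\log(1/\pi(U))-\mathbb E[\log(1/p_s)\,|\,X],$$

where $\psi_X(s|U)$ is the curve of the law conditioned on $U$. It is a sum of $k_f$ scalar terms. Each term is $\frac12\log(1+\alpha^2s)+O(1)$, and the remainder converges to a constant as $\alpha^2s\to\infty$, for almost every amplitude.

By (F3) below, $\mathbb E\sup_{r\ge s}\log(1/p_r)\le H(U|R_s)+1$. This is always $O(m)$. By Fano's inequality for each block, it is $o(m)$ when $\alpha^2s\to\infty$. Consequently, uniformly in the indicated ranges,

$$2\psi_X(s)=\begin{cases}k_f\log(1+\alpha^2s)+O_{\mathbb P}(m),&s>0,\\ k_f\log s+C_X+o_{\mathbb P}(m),&s\ge s^*/\sqrt{\log m},\end{cases}$$

with $C_X$ independent of $s$.

Now minimize $s+2\psi_X(s)-N\log s$. For $N=k_f+s^*+\varepsilon m$, the first line excludes $s<s^*/\sqrt{\log m}$, and the second puts the minimizer above $s^*$. For $N=k_f+s^*-\varepsilon m$, the second line puts it below $s^*$. This proves (5). ∎

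Let $k$ be the number of nonzero entries. The scalar-sparse threshold in this model is $k+8\log m/\alpha^2$. Equal blocks with one amplitude per block divide it by exactly $b$. With independent amplitudes only the second term is divided, so the minimum gain of [6] does not extend to this regime. Clustering with unknown boundaries, as in a Markov chain on single entries, has $b=1$ and gives no first-order gain.

## 5. PROOFS OF THE THEOREMS

### 5.1. Preliminaries

Let $\mathcal F_{t,s}$ be generated by the first $t$ measurements $(a_l,y_l)$ of an unlimited supply and by the path of $R$ on $[0,s]$. Let $i_{t,s}$ be the information density between $X$ and these data, $I(t,s)$ its mean, and $e(t,s)$ the MMSE of $X$.

A quantity is *negligible* if it is $n^{-\omega(1)}$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Such bounds are uniform in the parameters involved. We use three standard facts.

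**(F1)** We have $\partial_sI=e/2$ and $-\partial_se=\mathbb E\|\mathrm{Cov}(X|\mathcal F_{t,s})\|_F^2$ [16], [17]. So $I$ is concave in $s$. It is concave in $t$ because the measurements are i.i.d. given $X$. The Gaussian maximum entropy bound gives

$$0\le I(t+1,s)-I(t,s)\le\tfrac12\log(1+e(t,s))=O(\log n).$$

**(F2)** If data have density $p$ and $q$ is another density, then $\mathbb P(\log(q/p)>r)\le e^{-r}$. In particular, adding data lowers the information density by more than $r$ with probability at most $e^{-r}$. Comparison with the law of the data under $X=0$ shows that $i_{t,s}$ has polynomially bounded moments for $t,s=O(n)$. Together with (1), this lets us ignore events of negligible probability in the expectations below.

**(F3)** Given $U$, the process $1/p_s$ is a multiple of a likelihood ratio, hence a continuous martingale. The maximal inequality, applied to $1/p_s-1$ and to $1/p_s$, gives the following for $\eta\le1/2$.

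- Once $p_s\ge1-\eta$, it stays above $1/2$ except with probability $2\eta$.
- Once $p_s\ge\eta$, it stays above $\eta^2$ except with probability $\eta$.
- $\mathbb E\sup_{r\ge s}\log(1/p_r)\le H(U|R_s)+1$.

Throughout, $N\in[n/2,2n]$, $u_x=s_x(N)/N$ and $t_1=\lfloor N-n^{0.99}\rfloor$.

### 5.2. Reduction to regular laws

Call a law *regular* if, for each $t\le2n$ and $s\le4n$,

$$|i_{t,s}-I(t,s)|\le n^{-1/5}(n+I(t,s))\quad\text{w.o.p.}$$

**Lemma 1**: Outside a set of negligible mass, the signal space splits into at most $\exp(n^{0.55})$ cells with the following properties. The law conditioned on a cell is regular. If $I'$ is its mutual information and $x,x'$ lie in the cell, then $|\log(u_x/u_{x'})|\le1/n$ and

$$|\psi_x(s)-I'(0,s)|\le n^{-1/5}(n+I'(0,s))\quad\text{for }s\le4n.$$

*Proof.* Put $f_x(t,s)=\mathbb E[i_{t,s}|X=x]\in[0,2P(t+s)]$. We first show that, for $t,s=O(n)$,

$$|i_{t,s}-f_X(t,s)|\le n^{-1/3}(n+f_X(t,s))\quad\text{w.o.p.}\tag{6}$$

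Condition on $X$ and the $t$ measurements. With $G=W_s/\sqrt s$,

$$i_{t,0}-i_{t,s}=\phi(G):=\log\int e^{\sqrt s\langle G,x'-X\rangle-s\|x'-X\|^2/2}\,\pi(dx'|\mathcal F_{t,0}).$$

The function $\phi$ is convex and $\mathbb Ee^{\phi(G)}=1$. Ehrhard's inequality [18] implies that $z\mapsto\Phi^{-1}(\mathbb P(\phi(G)\le z))$ is concave, where $\Phi$ is the normal distribution function. This use of it comes from [19]. Thus $\phi(G)$ has the law of $g(\zeta)$, with $g$ convex and nondecreasing and $\zeta\sim\mathcal N(0,1)$.

Bounding $g$ below by its tangent at $r\ge0$ gives $g(r)-rg'(r)+g'(r)^2/2\le0$. Hence $g'(r)\le2r+\sqrt{2|g(0)|}$, and

$$|g(\zeta)-g(0)|\le|\zeta|\big(2|\zeta|+\sqrt{2|g(0)|}\big).$$

Put $\mu=-\mathbb E\phi(G)\ge0$. Taking expectations gives $|g(0)|=O(1+\mu)$. Therefore $|\phi(G)+\mu|\le n^{0.01}\sqrt{1+\mu}$ w.o.p.

Next, $i_{t,0}+\mu$ is the conditional mean of $i_{t,s}$ given $X$ and the measurements. Deleting measurement $l$ changes $i_{t,s}$ by

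$$\log\frac{p(y_l|a_l,X)}{p(y_l|a_l,\text{other data})}.$$

Each fixed $L^p$ norm of this change is $O(\log n)$. This follows from (F2), using the density of $\mathcal N(0,1+P)$ for the upper tail. The same bound then holds for the martingale differences obtained by revealing the measurements in turn, given $X$. Burkholder's inequality yields $|i_{t,0}+\mu-f_X|\le n^{0.51}$ w.o.p. Since $i_{t,0}\ge-\sqrt n$ w.o.p., (6) follows.

Take a grid covering $t\le2n$, $s\le4n$, with $t$ a multiple of $\lceil n^{3/4}\rceil$ and $s\in\{0\}\cup\{P^{-1}(1+n^{-1/4})^j:j\ge0\}$. It has $O(\sqrt n\log n)$ points. Define cells by rounding $\log u_x$ and all grid values of $\log(n+f_x)$ down to multiples of $1/n$. There are $\exp(O(\sqrt n\log^2n))$ cells.

Let $\beta$ be the negligible probability that (6) fails somewhere on the grid. Discard the cells on which it fails with conditional probability above $\sqrt\beta$, and those of mass below $\exp(-n^{0.6})$.

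On a remaining cell, the new information density $i'$ satisfies $i'-i\ge-n^{0.6}$ by the mass bound, and $i'-i\le n^{0.6}$ w.o.p. by (F2). So at grid points, $n+i'$ (w.o.p.) and $n+I'$ both equal $(1+O(n^{-1/3}))(n+f_x)$, for every $x$ in the cell.

By (F1), $n+I'$ changes by a factor $1+O(n^{-1/4}\log n)$ between neighboring grid points. The functions $I'$ and $\psi_x=f_x(0,\cdot)$ are monotone, and $i'$ is monotone up to $\sqrt n$ w.o.p. This extends the estimates off the grid. ∎

### 5.3. The residual interference

We say that $\mathcal F=\mathcal F_{t,s}$ has *level $T$ with tolerance $\delta$* if both of the following hold.

- **(Lo)** For any list of at most $e^{2\sqrt n}$ vectors computed from $\mathcal F$ and independent randomness, w.o.p. every member $c$ satisfies $1+\|X-c\|^2\ge(1-\delta)T$.
- **(Up)** Some $\mathcal F$-measurable $c$ satisfies $1+\|X-c\|^2\le(1+\delta)T$ w.o.p.

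By projection we may take $\|c\|^2\le P$ in (Up).

Let $V$ be a feature with at most $e^{\sqrt n}$ values, possibly constant, and let $\mathcal G=\mathcal F\vee\sigma(V)$. Put $\hat x=\mathbb E[X|\mathcal G]$ and $v=X-\hat x$. Let $v'$ be a copy of $v$ that is independent of it given $\mathcal G$. Define

$$T_{\mathcal G}=1+\mathbb E[\|v\|^2|\mathcal G],\qquad \xi_{\mathcal G}=\frac{1+\|v\|^2}{T_{\mathcal G}}-1,\qquad q_{\mathcal G}=\frac{\langle v,v'\rangle}{T_{\mathcal G}}.$$

The next lemma is a conditional central limit theorem in the spirit of [11], [20], proved by a second moment computation as in [5]. We will need its error to be quadratic in $\xi$ and $q$.

**Lemma 2**: There are absolute constants $\delta_0,C>0$ with the following property. Suppose $\mathcal F$ has level $T$ with tolerance $\delta\in[1/n,\delta_0]$. Then w.o.p.

$$|T_{\mathcal G}/T-1|\le2\delta,\qquad|\xi_{\mathcal G}|+|q_{\mathcal G}|\le C\delta^{1/4}\le1/10.$$

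Moreover, a fresh measurement $(a,y)$ satisfies

$$0\le\tfrac12\mathbb E\log T_{\mathcal G}-I(X;y|a,\mathcal G)\le C\,\mathbb E(q_{\mathcal G}^2+\xi_{\mathcal G}^2)+O(n^{-2}).\tag{7}$$

*Proof.* The vector $\hat x$ belongs to an $\mathcal F$-measurable list indexed by the values of $V$. Taking conditional expectations in (Lo) and (Up), we get w.o.p.

$$(1-2\delta)T\le T_{\mathcal G}\le T_{\mathcal G}+\|\hat x-c\|^2\le(1+2\delta)T.$$

So $\|\hat x-c\|^2\le4\delta T$ and $\xi_{\mathcal G}=O(\sqrt\delta)$. The vectors $\hat x\pm\delta^{1/4}v'$ also belong to an admissible list, obtained by drawing one posterior sample for each value of $V$. Applying (Lo) to them gives $\delta^{1/4}|\langle v,v'\rangle|=O(\sqrt\delta\,T)$.

For (7), put $r=y-\langle a,\hat x\rangle$. Given $\mathcal G$, let $Q$ be the law under which $a\sim\mathcal N(0,\mathrm I_m)$ and $r\sim\mathcal N(0,T_{\mathcal G})$ are independent. Let $L_v$ be the density of $(a,r)$ given $v$ with respect to $Q$, and let $\bar L$ be its posterior average. Since $\mathbb E\log L_v=\frac12\mathbb E\log T_{\mathcal G}$, the middle of (7) equals $\mathbb E\log\bar L\ge0$.

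Let $\Omega=\{r^2\le20T_{\mathcal G}\log n\}$. We have $L_v\le\sqrt{T_{\mathcal G}}\,e^{r^2/(2T_{\mathcal G})}$. So $\Omega^c$ has probability $O(n^{-2})$ and contributes at most $O(n^{-2})$. Using $\log\bar L\le\bar L-1$ on $\Omega$, we obtain

$$\mathbb E\log\bar L\le\mathbb E\,\mathbb E_Q[1_\Omega L_vL_{v'}]-1+O(n^{-2}).$$

On $\Omega$ the densities are polynomially bounded, so exceptional pairs $(v,v')$ contribute negligibly. For the other pairs, let $\xi'$ be the value of $\xi$ at $v'$. Integrating over $a$ and then over $r$ gives

$$\mathbb E_Q[L_vL_{v'}]=\big((1-q)^2-\xi\xi'\big)^{-1/2}\le1+q+C(q^2+\xi^2+\xi'^2).$$

Finally, $\mathbb Eq=0$. ∎

For $t\le t_1$, write

$$d=N-t,\qquad\Psi_t(s)=I(t,s)+\Lambda_d(s),\qquad M(t)=\min_{s>0}\Psi_t(s).$$

Note that $M(t)\le\Psi_t(1/P)=O(n\log n)$. Following this minimum as $t$ varies is a discrete form of the Hamilton–Jacobi method [21], [13].

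**Lemma 3**: Let the law be regular and let $n^{-0.08}\le\delta\le1/10$. If $\Psi_t(s)\le M(t)+\delta^2d$, then $\mathcal F_{t,s}$ has level $T=d/s$ with tolerance $10\delta$. Moreover, (Lo) holds for lists of up to $\exp(\delta^3d/4)$ vectors.

*Proof.* Let $h=\delta s$, so that $hT=\delta d$. From $\Psi_t(s\pm h)\ge\Psi_t(s)-\delta^2d$ we get

$$I(t,s+h)-I(t,s)\ge\tfrac h2(T-1)-2\delta^2d,$$

$$I(t,s)-I(t,s-h)\le\tfrac h2(T-1)+2\delta^2d.$$

The second inequality forces $s\le1.4d$, so $s+h\le4n$. These values of $I$ are $O(n\log n)$, and $\delta^2d\ge n^{0.83}$. By regularity, w.o.p. both inequalities hold for $i$, with $3\delta^2d$ in place of $2\delta^2d$.

For a list member $c$, the forward increment of $i$ equals

$$\tfrac h2\|X-c\|^2+\langle X-c,W_{s+h}-W_s\rangle+\log(p_c/\bar p).$$

Here $p_c$ is the density of $R_{s+h}-R_s$ under signal $c$, and $\bar p$ is its density given $\mathcal F_{t,s}$. The last term exceeds $\delta^2d$ with probability at most $e^{-\delta^2d}$. When $\|X-c\|^2\le T$, the middle term has conditional variance at most $\delta d$, so it exceeds $\delta^2d$ with probability at most $e^{-\delta^3d/2}$. Since $\delta^3d\ge n^{0.75}$, a union bound proves (Lo).

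Let $\hat x_r=\mathbb E[X|\mathcal F_{t,r}]$. By Girsanov's formula (see [22]), the backward increment of $i$ is $\mathcal Q/2+\mathcal M$, where

$$\mathcal Q=\int_{s-h}^s\|X-\hat x_r\|^2dr,\qquad\mathcal M=\int_{s-h}^s\langle X-\hat x_r,dW_r\rangle .$$

Since $\mathbb Ee^{-\delta\mathcal M-\delta^2\mathcal Q/2}\le1$, we have $\mathcal M\ge-\delta\mathcal Q/2-\delta^2d$ w.o.p. Hence $(1-\delta)\mathcal Q/h\le T-1+8\delta T$. The time average $c=h^{-1}\int_{s-h}^s\hat x_r\,dr$ satisfies $\|X-c\|^2\le\mathcal Q/h$, which proves (Up). ∎

**Lemma 4**: For a regular law, $t\le t_1$ and $u>0$,

$$M(t)\ge M(0)-O(n^{0.96}),\qquad\Psi_t(du)\le\Psi_0(Nu)+O(\log n).$$

*Proof.* We use $\partial_d\Lambda_d(s)=\frac12\log(d/s)$. Let $t\ge1$ and let $s$ minimize $\Psi_t$. Concavity in $t$, Lemma 3 with $\delta=n^{-0.08}$, and Lemma 2 give

$$I(t,s)-I(t-1,s)\ge I(t+1,s)-I(t,s)\ge\tfrac12\log(d/s)-O(n^{-0.04}).$$

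Thus $M(t-1)\le\Psi_{t-1}(s)\le M(t)+O(n^{-0.04})$. Summing proves the first claim.

For the second, put $K_j=\min_{r>0}\{I(t-j,du+r)+\Lambda_j(r)\}$ for $1\le j\le t$. At a minimizer, $1+e(t-j,du+r)=j/r$. Using the same $r$ for $K_{j-1}$, (F1) gives $K_{j-1}\le K_j+\frac12\log\frac j{j-1}$. Therefore

$$I(t,du)\le K_1+O(\log n)\le I(0,Nu)+\Lambda_t(tu)+O(\log n).$$

Now add $\Lambda_d(du)=\Lambda_N(Nu)-\Lambda_t(tu)$. ∎

Together these lemmas show that the level is asymptotically constant along the line $s=(N-t)u_x$.

**Proposition 1**: Condition on a cell of Lemma 1, and let $u=u_x$ for any $x$ in it. Let $t\le t_1$.

(i) For $0\le\kappa\le1/200$, $\mathcal F_{t,(1-\kappa)du}$ has level $1/u$ with tolerance $C\sqrt\kappa+o(1)$, where $C$ is absolute.

(ii) If $\kappa=0$ and $d\ge n^{0.999}$, then (Lo) holds with tolerance $o(1)$ for lists of $\exp(n^{0.996})$ vectors.

(iii) From the first $t_1$ measurements alone, one can generate $\lceil\exp(2n^{0.995})\rceil$ vectors such that, with probability $1-o(1)$, one of them satisfies $1+\|X-c\|^2\le(1+o(1))/u$.

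*Proof.* The minimizers of $\psi_x+\Lambda_N$ and of $\Psi_0$ are at most $N$, and both minima are $O(n\log n)$. So Lemma 1 gives $\Psi_0(Nu)\le M(0)+O(n^{0.81})$. By Lemma 4 and the monotonicity of $I$,

$$\Psi_t((1-\kappa)du)\le\Psi_t(du)+\kappa d\le M(t)+\kappa d+O(n^{0.96}).$$

Lemma 3 gives (i) with $\delta^2=\kappa+n^{-0.02}$, and (ii) with $\delta=1/\log n$.

For (iii), put $s_1=(N-t_1)u$. Then

$$I(t_1,s_1)\le\Psi_{t_1}(1/P)+O(n^{0.96})\le I(t_1,0)+O(n^{0.99}\log n).$$

By regularity, $i_{t_1,s_1}-i_{t_1,0}\le L:=n^{0.995}$ w.o.p. This difference is the log density of the path given $X$ with respect to its law given $\mathcal F_{t_1,0}$.

Draw $\lceil e^{2L}\rceil$ independent paths from the latter law, and compute the vector in (Up) from each. With probability $1-o(1)$ over $X$ and the measurements, the true path has conditional probability at least $1/2$ of both yielding an accurate vector and having density at most $e^L$. In that case each drawn path yields an accurate vector with probability at least $e^{-L}/2$. ∎

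### 5.4. Sufficiency

Divide $[(1-\varepsilon)n,(1-\varepsilon/2)n]$ into $\lceil\log^2n\rceil$ equal intervals. The nondecreasing function $\log s_x(\cdot)$ grows by $O(\log n)$ in total. So one interval $[N,N']$ satisfies $\mathbb E\log(s_X(N')/s_X(N))=O(1/\log n)$. We use this $N$.

Let $J=\lceil8/\varepsilon\rceil$, $B=\lceil N/J\rceil$ and $\theta=1/(4J)$. For large $n$ we have $(J+3)B\le n$. Form batches $1,\dots,J+2$ of $B$ measurements each, and split $B$ further measurements into $J+3$ test sets of nearly equal size.

By $\chi^2$ tail bounds, the mean squared residual on a fresh test set estimates $1+\|X-c\|^2$ within a factor $1+o(1)$, simultaneously for $e^{o(n)}$ candidates $c$. To *select* from a list means to take the candidate with the smallest residual on a fresh test set.

*Step 1: estimating $u_X$.* Let $\mathcal L$ be the union over all cells of the lists in Proposition 1(iii). It has at most $\exp(n^{0.996})$ members. By (iii) for $N$ and (ii) for $N'$, the smallest residual in $\mathcal L$ is $(1+o_{\mathbb P}(1))/u_X$.

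Round its reciprocal down to a geometric grid of ratio $1+\theta$. By averaging over the offset of the grid, we can fix an offset for which the result equals $\bar u$, the rounded value of $u_X$, with probability $1-o(1)$. We may therefore analyze the procedure as if it were given $\bar u$, which is a function of $X$ alone.

*Step 2: converting the batches.* Put $\lambda=(1-\theta)B\bar u$. We build a path $\tilde R$ by processing the batches in the order $j=J+2,\dots,1$. Each batch extends the path by length $\lambda$.

For batch $j$ we first select a center $c$. If $j>J$, we select from $\mathcal L$. If $j\le J$, put $t=(j-1)B$. Each cell, with a fixed representative value $u$, proposes its vector (Up) for $\mathcal F_{t,(N-t)u}$. This vector is computed from batches $1,\dots,j-1$ and $\tilde R$, provided that $\tilde R$ is long enough. We select among these proposals and the zero vector.

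The path is long enough for the cell of $X$. It has length $(J+2-j)\lambda$, at most $(J+1-j)Bu$ is needed, and $\frac{1+\theta}{1-\theta}<\frac{J+2}{J+1}$.

With $(A_j,Y_j)$ denoting batch $j$, put $r=Y_j-A_jc$ and

$$\tilde X=c+\frac{A_j^{\rm T}r}B+\Big(\frac1\lambda-\frac{\|r\|^2}{B^2}\Big)_+^{1/2}G,$$

where $G$ is a fresh standard Gaussian vector. Append the increment $\lambda\tilde X$ to the path, and fill it in with a Brownian bridge. The final length is

$$S=(J+2)\lambda\ge(1+1/J)\,s_X(N).\tag{8}$$

*Step 3: comparison with a true path.* Recall that one sequence of laws is *contiguous* to another if events of vanishing probability under the second have vanishing probability under the first. We claim that after each step, the joint law of $X$, the unprocessed batches and $\tilde R$ is contiguous to the law in which $\tilde R$ is a true path, independent of these batches given $X$.

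Contiguity is transitive and is preserved by randomized maps. So in the induction step we may assume that the current path is a true one. Then $c$ is independent of batch $j$ given $X$. Put $v=X-c$ and $\tau^2=1+\|v\|^2$. By Proposition 1, $\tau^2\bar u\le1+o_{\mathbb P}(1)$.

Fix $z>0$. With probability at least $1-2/z^2-o(1)$,

$$\tau^2\bar u\le1+\theta/4,\qquad\Big|\frac{\|r\|^2}{B\tau^2}-1\Big|\le\frac z{\sqrt B}.$$

Condition on $X$, $c$, $r$, the current path and batches $1,\dots,j-1$. The rows of $A_j$ are then independent, with laws $\mathcal N(r_lv/\tau^2,\mathrm I_m-vv^{\rm T}/\tau^2)$. On the event above, for large $n$,

$$\tilde X\sim\mathcal N\Big(X+\Big(\frac{\|r\|^2}{B\tau^2}-1\Big)v,\ \ \frac{\mathrm I_m}\lambda-\frac{\|r\|^2}{B^2\tau^2}vv^{\rm T}\Big).$$

A true increment corresponds to $\mathcal N(X,\mathrm I_m/\lambda)$. The two laws differ only in the direction of $v$. In that direction, the mean moves by at most $z$ standard deviations, and the variance is multiplied by a number in $[\theta/2,1]$.

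Their divergence is thus bounded in terms of $z$ and $\theta$. By data processing, an event of vanishing probability under the true law has probability at most $2/z^2+o(1)$ under the constructed law. Letting $z\to\infty$ proves the claim.

Theorem 2(a) follows from the claim and (8).

For Theorem 1(a), apply the maximum a posteriori denoising rule at SNR $S$ to $\tilde R_S$. On the event $n^*(X)<(1-\varepsilon)n$, (4) and (8) give $S\ge(1+1/J)s^*(X)$. By (D1) and (F3), a true path has $p_S>1/2$ on this event, except with probability $o(1)$. The rule is then correct, and contiguity transfers this conclusion to $\tilde R$. ∎

### 5.5. Necessity

Let $N=(1+\varepsilon)n$. Let $\kappa$ be a small absolute constant, and put $\gamma=\kappa\varepsilon/20$. Define a label $K(X)$ that records which interval $[u,(1+\gamma)u)$ of a geometric grid contains $u_X$. For Theorem 1, it also records whether the event $\mathcal E=\{n^*(X)>N\}$ occurs.

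The label has $O(\log n)$ values. Those of probability below $1/n$ have total mass $O(\log n/n)$. They contribute $o(1)$ to the information about any feature with at most $e^{\sqrt n}$ values. In Steps 1–4 we condition on one of the other values and put $T=1/u$. Statements that hold w.o.p. survive this conditioning.

*Step 1: the level below the line.* We claim that in the region

$$0\le t\le n,\qquad(1-\kappa)du\le s\le du,\tag{9}$$

$\mathcal F_{t,s}$ has level $T$ with tolerance $\delta_0$, and (Lo) holds with tolerance $\gamma+o(1)$.

Each relevant cell contains a point $x$ with $u\le u_x<(1+\gamma)u$. Since $\mathcal F_{t,s}\subseteq\mathcal F_{t,du_x}$, Proposition 1(i) with parameter $0$ gives (Lo).

For (Up), apply Proposition 1(i) with parameter $3\kappa$. Each relevant cell supplies an $\mathcal F_{t,(1-2\kappa)du}$-measurable vector, and w.o.p. the true cell's vector $c$ satisfies $1+\|X-c\|^2\le(1+O(\sqrt\kappa))T$. Among these vectors, let $\hat c$ be closest to $(R_s-R_{s-h})/h$, where $h=\kappa du$.

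The noise in this last observation has variance $O(T/n)$ in each direction. So w.o.p. its projections on all of the at most $\exp(2n^{0.55})$ directions joining two candidates are $o(\sqrt T)$. Hence $\|X-\hat c\|\le\|X-c\|+o(\sqrt T)$. This proves the claim when $\kappa$ is small.

*Step 2: one measurement.* Let $V$ have at most $e^{\sqrt n}$ values, and put $\Gamma(t,s)=I(V;\mathcal F_{t,s})$. At a point of (9), write $\mathcal F=\mathcal F_{t,s}$, $\mathcal G=\mathcal F\vee\sigma(V)$, and

$$\Delta=\mathbb E[X|\mathcal G]-\mathbb E[X|\mathcal F],\qquad\bar\xi=\mathbb E[\xi_{\mathcal F}|\mathcal G].$$

By (F1), $\partial_s\Gamma=\frac12\mathbb E\|\Delta\|^2$. Also $T_{\mathcal F}(1+\bar\xi)=T_{\mathcal G}+\|\Delta\|^2$. The sharper form of (Lo) gives $1/T_{\mathcal G}\le u':=(1+2\gamma)u$ w.o.p. Hence, w.o.p.,

$$\log\frac{T_{\mathcal F}}{T_{\mathcal G}}=-\log(1+\bar\xi)+\log\Big(1+\frac{\|\Delta\|^2}{T_{\mathcal G}}\Big)\le-\bar\xi+\bar\xi^2+u'\|\Delta\|^2.$$

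The increment of $\Gamma$ in $t$ is $I(X;y|a,\mathcal F)-I(X;y|a,\mathcal G)$. Since $\mathbb E\bar\xi=0$, applying (7) to both terms yields

$$\Gamma(t+1,s)-\Gamma(t,s)\le u'\partial_s\Gamma(t,s)+C\rho(t,s)+O(n^{-2}),\tag{10}$$

where $\rho=\mathbb E(q_{\mathcal G}^2+\xi_{\mathcal G}^2+\xi_{\mathcal F}^2)$.

*Step 3: the average error.* Put

$$\ell=\kappa\varepsilon nu/10,\qquad\sigma_t=(N-t)u-4\ell+(n-t)\ell/n.$$

Then $\sigma_t-\sigma_{t+1}=u'$ and $T\ell\asymp n$. Let $\nu$ be a smooth probability density supported in $[0,\ell]$, with $\nu\le C/\ell$ and $\int|\nu''|\le C/\ell^2$. For $t<n$, let $\mathrm{Av}$ denote averaging over $s$ with density $\nu(s-\sigma_{t+1})$. We show that

$$\mathrm{Av}\,\rho(t,s)=O\Big(\frac{\log n}n+\frac1{t+1}\Big).\tag{11}$$

All points used in this step lie below the line $s=(N-t)u$ and within $7\ell$ of it, hence in (9). Let $\mathcal H_{t,s}$ denote either $\mathcal F_{t,s}$ or $\mathcal F_{t,s}\vee\sigma(V)$. Its MMSE $e_{\mathcal H}$ is nonincreasing in $s$ and at most $2T$ in (9). By (F1), up to negligible terms,

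$$\mathrm{Av}\,\mathbb Eq_{\mathcal H}^2\le CT^{-2}\,\mathrm{Av}(-\partial_se_{\mathcal H})\le C/(T\ell)=O(1/n).$$

To bound $\mathbb E\xi_{\mathcal H}^2$, we estimate the squared error itself from the data. Let $r_0=s$, and let $r_k=s-2^{k-1}u$ for $1\le k\le\bar k$, where $\bar k=O(\log n)$ is the largest index with $2^{\bar k-1}u\le\ell$. Put $t'=\min(t,\lfloor\ell/u\rfloor)$ and

$$c_k=\mathbb E[X|\mathcal H_{t,r_k}]\ \ (k\le\bar k),\qquad c_{\bar k+1}=\mathbb E[X|\mathcal H_{t-t',r_{\bar k}}],\qquad D_k=c_k-c_{k+1}.$$

The $D_k$ are martingale differences, so $\mathbb E\langle D_k,D_l\rangle=0$ for $k\ne l$. Moreover,

$$\mathrm{Av}\,\mathbb E\|D_k\|^2\le CT\,2^ku/\ell.\tag{12}$$

For $k<\bar k$, this holds because $\mathbb E\|D_k\|^2$ is the decrease of $e_{\mathcal H}$ over an interval of length at most $2^ku$. For $k=\bar k$, it holds because $2^{\bar k}u>\ell$.

Up to an $\mathcal H_{t,s}$-measurable term,

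$$\|X-c_0\|^2=\|X-c_{\bar k+1}\|^2-2\langle D_0,X\rangle-2\sum_{k=1}^{\bar k}\langle D_k,X\rangle.$$

We estimate the three parts separately.

- Estimate the first by the mean squared residual of $c_{\bar k+1}$ on the last $t'$ measurements, minus one. If $t=0$, use zero. The mean squared error is $O(T^2/(t+1))$.
- Estimate $\langle D_0,X\rangle$ by $\langle D_0,c_0\rangle$. Since $\|X-c_0\|^2\le2T$ w.o.p., (12) bounds the averaged mean squared error by $O(T^2/n)$.
- For $k\ge1$, estimate $\langle D_k,X\rangle$ by $\langle D_k,R_s-R_{r_k}\rangle/(s-r_k)$. The error is $E_k=\langle D_k,W_s-W_{r_k}\rangle/(s-r_k)$.

For $1\le k<l$, conditioning on $X$ and $\mathcal H_{t,r_k}$ gives $\mathbb EE_kE_l=\mathbb E\langle D_k,D_l\rangle/(s-r_l)=0$. Hence, by (12),

$$\mathrm{Av}\,\mathbb E\Big(\sum_kE_k\Big)^2=\sum_k\frac{\mathrm{Av}\,\mathbb E\|D_k\|^2}{2^{k-1}u}=O\Big(\frac{T^2\log n}n\Big).$$

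The conditional mean of $\|X-c_0\|^2$ is at least as accurate as the combined estimate. Since $T_{\mathcal H}\ge T/2$ w.o.p., (11) follows.

*Step 4: summation.* Let $\bar\Gamma(t,\sigma)=\int\nu(z)\Gamma(t,\sigma+z)\,dz$. Since $0\le\Gamma\le\sqrt n$, we have $|\partial_\sigma^2\bar\Gamma|\le C\sqrt n/\ell^2$. Averaging (10) and using Taylor's formula, whose remainder is $O(n^{-3/2})$, gives

$$\bar\Gamma(t+1,\sigma_{t+1})\le\bar\Gamma(t,\sigma_t)+O\Big(\frac{\log n}n+\frac1{t+1}\Big).$$

Sum over $t<n$ and use the monotonicity of $\Gamma$ in $s$. Given the label, we obtain

$$I(V;Y|A)\le I(V;R_{\bar s})+O(\log n),\qquad\bar s:=Nu-2\ell\le(1-\gamma)s_X(N).\tag{13}$$

Removing the conditioning on $K$ costs at most $2H(K)+o(1)=O(\log\log n)$. This proves Theorem 2(b).

*Step 5: exact recovery.* On $\mathcal E$, (4) gives $\bar s\le(1-\gamma)s^*(X)$. By (D2), we can choose $L\le\sqrt n/2$ with $L/\log n\to\infty$ and

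$$\mathbb P\big(p_{(1-\gamma)s^*(X)}\ge e^{-6L}\big)\to0.$$

The following bounds hold on $\mathcal E$, outside a set of probability $o(1)$. By (F3), $p_{\bar s}\le e^{-3L}$. The true label has posterior probability at least $1/n$ at SNR $\bar s$, because there are only $O(\log n)$ labels. So the posterior probability of $U$ given $(R_{\bar s},K)$ is at most $e^{-2L}$.

Let $V=\mathsf h(U)$, where $\mathsf h$ is a uniformly random function into a set of $\lceil e^L\rceil$ elements, revealed to the decoder. The other values of $U$ with the same image have expected total posterior mass at most $e^{-L}$. By Markov's inequality, the posterior probability of $V$ is at most $2Le^{-L}$ on $\mathcal E$, outside a set of probability $o(1)$. Hence

$$\mathbb P(\mathcal E)\,H(V|R_{\bar s},K,\mathsf h,\mathcal E)\ge(\mathbb P(\mathcal E)-o(1))L.$$

By (13), the same bound holds with $(A,Y)$ in place of $R_{\bar s}$. Fano's inequality now gives $\mathbb P(\mathcal E,\hat U\ne U)\ge\mathbb P(\mathcal E)-o(1)$, which is Theorem 1(b). ∎

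## 6. CONCLUSION

For a known signal law with polynomially bounded SNR and a denoising threshold in the sense of (D1) and (D2), the benefit of structure in exact recovery is determined by two denoising quantities: the threshold and the information curve. The MAC formula is the case of a piecewise linear curve.

Several questions remain. Our decoder is not computationally efficient. The converse does not cover models in which the true support keeps a polynomially large posterior probability below the denoising threshold. Multiple measurement vectors with a common matrix, also raised in [6], appear to require a matrix-valued effective SNR.
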